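# Non-Preemptive Scheduling with Extra Machines and No Extra Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline non-preemptive scheduling on identical machines, where each job has a release time, a processing length, and any number of deadlines, each with a penalty for missing it. The model contains machine minimization, the minimization form of weighted throughput and, up to rounding, weighted flow time and weighted tardiness. Our main result is a deterministic quasi-polynomial-time algorithm that, for any fixed $\varepsilon>0$, uses $O(m)$ machines and pays at most $1+\varepsilon$ times the optimal cost on $m$ machines. No machine is sped up. In polynomial time, we obtain the same cost with $O(m\log\log n)$ machines, where $n$ is the number of deadlines. Even when all deadlines are hard, the best previously published bound exceeded $m$ by a factor of $O((\log n/\log\log n)^{1/3})$.

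## 1 Introduction

A scheduler that cannot meet every deadline must either acquire more machines or let some jobs finish late. We study this trade-off in the following offline model. Job $j$ has a release time $r_j$, a processing length $p_j\ge1$, and one or more *targets*. A target $a$ of job $j$ has a deadline $d_a$, a window $I_a=[r_j,d_a)$, and a penalty $\pi_a$, which may be infinite. A job is either omitted or run without interruption on one machine. The cost of a schedule is the total penalty of the targets it misses. All finite data are nonnegative integers written in binary. We write $n$ for the number of targets and $\mathrm{OPT}_m$ for the optimal cost on $m$ identical machines, which we assume is finite.

One target of infinite penalty per job gives *machine minimization*. One target of finite penalty gives weighted throughput, measured by the weight that is lost. Any nondecreasing, efficiently computable, integer-valued cost of the completion time can be rounded to powers of $1+\varepsilon$ and expressed by polynomially many targets. This covers weighted flow time and weighted tardiness.

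Extra resources are necessary, since it is NP-hard to decide whether one machine can meet all deadlines [10]. Randomized rounding [17] gives nearly optimal cost with $O(\log n/\log\log n)$ times as many machines. For machine minimization, Chuzhoy *et al.* [7] reduced this factor to $O(\sqrt{\log n/\log\log n})$. A constant factor was later claimed and withdrawn [6], and Devanur *et al.* [9], who studied the online versions of machine minimization and throughput, listed it as an open question. Yaw [18] recently obtained $O((\log n/\log\log n)^{1/3})$.

We show that a constant factor suffices in quasi-polynomial time, for arbitrary penalties.

**Theorem 1.1.** *For every fixed $\varepsilon>0$, there is a deterministic algorithm that finds a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}_m$ on $O(m)$ machines. Its running time is $n^{O(\log^9 n)}$ times a polynomial in the input length.*

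Only targets whose windows are at most polylogarithmically longer than their jobs need superpolynomial time. We do not obtain a constant factor for them in polynomial time, but we lose little.

**Theorem 1.2.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that finds a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}_m$ on $O(m\log(2+\min\{m,\log n\}))$ machines.*

The proofs have two stages. The first decides which targets to give up. Chuzhoy *et al.* observed that a job running across a whole interval takes a machine away from the jobs confined to that interval. With penalties, this loss has a price, which we estimate by a recursive linear program. Rounding a fresh program in every subinterval would compound the rounding errors. Instead, we follow one solution for as long as possible and start a new one only where too many unlikely choices have accumulated. All the new solutions together cost an $\varepsilon$ fraction of the first.

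The second stage meets the remaining targets. Its input is a hierarchy of fractional schedules that need not agree with one another. We combine them by an exchange argument for long windows and a top-down recursion for short windows. For Theorem 1.1, short windows are handled by dynamic programming instead.

**Related Work.** Without extra resources, total flow time is hard to approximate within $n^{1/2-\varepsilon}$ on one machine [12]. Phillips *et al.* [15] gave algorithms for flow time with logarithmically many times more machines. Bansal *et al.* [2] obtained constant approximations for several min-sum objectives on one machine with constant extra speed. Im *et al.* [11] gave quasi-polynomial-time algorithms for many machines, including a 2-approximation for machine minimization at speed $1+\varepsilon$. Mohammadi and Salavatipour [14] treated machine minimization with restricted processing lengths.

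Approximations for the weight or number of jobs *completed* [4, 1, 5] give no multiplicative guarantee on what is lost. When each job has an explicit list of allowed intervals, machine minimization is $\Omega(\log\log n)$-hard to approximate [8], so the contiguity of windows matters.

We use several earlier ideas. Our linear program extends that of [7]. Lemma 2.1 is a variant of the discretization in [7]. The counting in Lemma 2.2 appears in [18], and Lemma 4.1 refines the rounding with cut points of [7, 18]. The spreading over layers in Lemma 6.3 adapts the fractional schedule of [9, 3].

## 2 Pieces, Homes and Heights

Intervals are half-open. A *piece* of job $j$ is an interval of length $p_j$ that starts at or after $r_j$. A schedule has at most one piece per job. Its *load* is the largest number of pieces containing a point, which is the number of machines it needs. Real starting times are harmless, since they can be rounded down.

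When each job has a single window $I_j$, a *fractional schedule* distributes one unit of mass per job over pieces inside $I_j$. Its load is defined by mass. Let $\hat p_j$ be the power of two in $[p_j,2p_j)$.

Fix a rational $\varepsilon\le1/2$, on which all hidden constants may depend. It suffices to achieve cost $\frac{1+\varepsilon}{1-\varepsilon}\mathrm{OPT}_m$. We discard targets with $|I_a|<p_j$, which every schedule misses. We replace infinite penalties by an integer exceeding three times the sum of the finite ones.

Let $X$ be the set of release times and deadlines. A piece of $j$ is a *candidate* if it has an endpoint in $X$, or starts at $\xi+u\hat p_j$ for some $\xi\in X$ and integer $0\le u\le2n$. Put $k=11m$.

**Lemma 2.1.** *Some schedule of candidates has load at most $k$ and cost at most $\mathrm{OPT}_m$.*

*Proof.* Take an optimal schedule and omit pieces that meet no target. Slide each piece whose closure meets $X$ to the left until it has an endpoint in $X$. Let $E$ be an interval between consecutive points of $X$. If such a piece now intersects $E$, it originally covered an initial or final segment of $E$. There are at most $2m$ of these.

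The other pieces intersecting $E$ lie inside $E$ and have total length at most $m|E|$. Moving them within $E$ loses no target. Make each piece longer than $|E|/8$ a batch by itself. Group the rest into batches of total length at most $|E|/4$, all but one of total length at least $|E|/8$. There are at most $8m+1$ batches.

Run each batch in order of increasing length, starting job $j$ at the first free offset in $E$ that is divisible by $\hat p_j$. Job $j$ advances the offset by less than $\hat p_j+p_j<3p_j$. So the batch fits, and $j$ starts at offset at most $2n\hat p_j$. ∎

**Many machines.** Suppose $m\ge\log n$. Minimize the fractional penalty over masses on candidates, with at most one unit per job and load at most $k$. Keep the targets met to extent at least $\varepsilon$. The others have total penalty at most $\mathrm{OPT}_m/(1-\varepsilon)$. Rescaling gives a fractional schedule of load at most $k/\varepsilon$ for the earliest kept target of each job. Derandomized rounding [16, 17] gives a schedule of load $O(k/\varepsilon+\log n)=O(m)$. From now on, $m<\log n$.

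**Splitting the targets.** Set
$$\eta=\varepsilon^3/384,\qquad D=\lceil4k+4k/\eta\rceil+2,\qquad L=L_0K^8,$$
where $K=O(m)$ is the least power of two that is at least $k+D$, and $L_0$ is a sufficiently large constant. A target $a$ of job $j$ is *long* if $|I_a|>Lp_j$, and *short* otherwise.

We may partition the targets into a constant number of sets and solve each set separately. The optimal costs of the sets, over candidate schedules of load $k$, sum to at most $\mathrm{OPT}_m$. To combine the solutions, keep the earliest piece of each job.

Let $I_a'$ be $I_a$ extended by $|I_a|/2$ on both sides, and let $h_a$ be the power of two in $[6|I_a|,12|I_a|)$. We want $I_a'$ to lie in a dyadic interval of length $h_a$, called the *home* of $a$. The standard one-third shift achieves this. Translate all $I'_a$ into $[0,T)$, where $T\ge\max h_a$ is a power of two. We have $|I_a'|\le h_a/3$ and $T/3\equiv\pm h_a/3\pmod{h_a}$. Hence a target without a home acquires one when time is translated by $T/3$.

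After a split into four sets, we may therefore assume that every target has a home, and that the targets are all short or all long. The homes of a job's targets are nested in deadline order.

**Heights.** Fix a dyadic *root* interval containing all homes. A *node* is a dyadic subinterval of the root that contains a home. There are polynomially many nodes.

A *height function* $f$ assigns an integer in $[0,K]$ to each dyadic subinterval of the root. It must be monotone under inclusion and zero on intervals that are not nodes. For any interval $P$, let $f(P)$ be the largest height of a dyadic interval inside $P$. A *peak* is the root or a node lower than its parent. For $b\ge1$, a *$b$-obstacle* is a minimal node of height at least $b$. The $b$-obstacles are disjoint.

Given $\kappa$, the *gap* of a piece $P$ is $\kappa-f(P)$. A schedule, fractional or integral, is *$(\kappa,c)$-bounded* if the following holds for every time $t$ and integer $g\ge0$:

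> The pieces that contain $t$ and have gap at most $g$ have total mass at most $cg$.

In particular, all gaps are positive and the load is at most $c\kappa$.

**Lemma 2.2.** *Let $\mathcal O$ be a finite family of disjoint intervals, each contained in pieces of total mass at most $\sigma$. Then the pieces that contain a member of $\mathcal O$ have load at most $3\sigma$.*

*Proof.* Such a piece through $t$ contains the member containing $t$, the nearest member to the left of $t$, or the nearest member to its right. ∎

## 3 From Penalties to Hard Deadlines

In this section we choose the targets to keep. Afterwards, the window and home of a job are those of its earliest kept target. Jobs with no kept target are omitted.

**Proposition 3.1.** *Let $\mathrm{opt}$ be the least cost of a candidate schedule of load at most $k$. In polynomial time, we can drop targets of total penalty at most $\frac{1+\varepsilon}{1-\varepsilon}\mathrm{opt}$ and find:*

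1. *a height function $f$ that is positive on all nodes;*
2. *for every peak $u$, an $(f(u),O(1))$-bounded fractional schedule of the jobs with homes inside $u$.*

**The linear programs.** A target is *in* a node $v$ if its home is contained in $v$. For each node $v$ and integer $0\le\kappa\le k$, we define a program $\mathrm{LP}(v,\kappa)$ and an integer $F(v,\kappa)$, starting with the smallest nodes.

The program puts mass $x_P\ge0$ on each candidate that meets a target in $v$. Each job has mass at most one, and the load is at most $\kappa$. Let $x(a)$ be the mass that meets target $a$. For a node $w\subseteq v$, put
$$y(w)=\sum_{a\text{ in }w}\pi_a(1-x(a)),\qquad \mu(w)=\sum_{P\supseteq w}x_P.$$
For each node $w\subsetneq v$, there is also a probability vector $(z_{w,i})_{i=0}^{\kappa}$ satisfying
$$\sum_i i\,z_{w,i}=\mu(w),\qquad y(w)\ge\sum_i z_{w,i}\,F(w,\kappa-i).\tag{1}$$
The objective is to minimize $y(v)$, and $F(v,\kappa)$ is the optimum rounded up.

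By induction, $F(v,\kappa)$ is at most the penalty paid on the targets in $v$ by any candidate schedule of load at most $\kappa$. Indeed, if $i$ pieces contain $w$, the pieces meeting targets in $w$ have load at most $\kappa-i$, so $z_{w,i}=1$ satisfies (1). In particular, $F(\mathrm{root},k)\le\mathrm{opt}$.

A *phase* $A$ consists of a node $v_A$, a budget $\kappa_A$, and an optimal solution of $\mathrm{LP}(v_A,\kappa_A)$. Its *value* is $y_A(v_A)$. It *accepts* a target $a$ in $v_A$ if $x(a)\ge\varepsilon$. The *$A$-window* and *$A$-home* of a job are those of its earliest accepted target. Restricting $x$ to $A$-windows and normalizing gives the *schedule of $A$*, whose masses are at most $x/\varepsilon$.

The algorithm uses the following selection procedure.

**Lemma 3.2.** *Let $x$ be a fractional schedule in which some pieces are called rare. Suppose the rare pieces have load at most $1/8$ and carry prices $\phi(P)\ge0$. In polynomial time we can select disjoint rare pieces of total price at most $4\sum_{P\text{ rare}}x_P\phi(P)$, and find a fractional schedule $x'+x''$ of the same jobs, such that:*

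1. *$x'\le4x$, and $x''$ has load at most $2$;*
2. *every piece of $x'+x''$ is a non-rare piece of $x$ or lies inside a selected piece.*

*Proof.* Process the jobs by decreasing length. Classify each piece of the current job $j$ by the first description that fits:

- (a) it is not rare, or it lies inside a selected piece;
- (b) it is disjoint from all selected pieces;
- (c) its interior contains an endpoint of a selected piece $Q\subseteq I_j$;
- (d) its interior contains an endpoint of a selected piece $Q\not\subseteq I_j$.

The selected pieces are disjoint, so at most two endpoints occur in (d). Type (d) thus has mass at most $1/4$, and some other type has mass at least $1/4$.

If that type is (a), normalize its pieces and add them to $x'$. If it is (b), select its cheapest piece and add that piece to $x''$ with mass one. Its price is at most four times the contribution of $j$ to $\sum x_P\phi(P)$. If it is (c), move each of its pieces inside the corresponding $Q$, which is long enough, then normalize and add them to $x''$.

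The mass moved into any $Q$ is at most $4\cdot2\cdot\frac18=1$. Hence $x''$ has load at most $2$. ∎

**Algorithm.** For a node $w$, let
$$\beta(w)=\min_A\big(\kappa_A-\mu_A(w)\big),\qquad Y(w)=\sum_Ay_A(w),$$
where $A$ ranges over the phases started so far with $v_A\supseteq w$. The function $\beta$ is nonnegative and monotone under inclusion. Start a phase at the root with budget $k$ and call $\mathrm{Visit}(\mathrm{root},0)$.

The call $\mathrm{Visit}(v,s)$ has an integer counter $s$. It uses $\beta$ and $Y$ as they stand when it begins.

1. Let $A$ attain the minimum in $\beta(v)$. Let $\tilde x$ be the schedule of $A$, restricted to jobs with $A$-homes inside $v$. For nodes $w\subseteq v$, put $\delta(w)=\mu_A(w)-\mu_A(v)$. Call $w$ *low* if $\beta(w)\le\beta(v)-\eta$. Call a piece of $\tilde x$ *rare* if it contains a node that is not low. For rare pieces, define
$$\phi_2(P)=\sum_{w\text{ a maximal node in }P}\frac{Y(w)}{\delta(w)},\qquad\phi_1(Q)=\sum_{\text{rare }P\subseteq Q}\tilde x_P\,\phi_2(P).$$

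2. Apply Lemma 3.2 to $\tilde x$ with prices $\phi_1$. Let $V_1$ consist of those maximal nodes inside selected pieces that are not low. For each $u\in V_1$, apply the lemma again, with prices $\phi_2$, to the jobs with $A$-homes inside $u$. Define $V_2$ from these second selections in the same way.

3. For each maximal low node $w$ that is not inside a member of $V_2$, call $\mathrm{Visit}(w,s-1)$.

4. For each $w\in V_2$, choose integers $g\ge1$ and $0\le\kappa'\le\lceil\beta(v)\rceil-g$ with
$$F(w,\kappa')\le2^gY(w)/\delta(w).\tag{2}$$
If $g\le s+1$, start a phase at $w$ with budget $\kappa'$ and call $\mathrm{Visit}(w,s+1-g)$. Otherwise, call $\mathrm{Visit}(w,s+1)$.

Finally, keep a target if it is accepted by every phase whose node contains its home.

**Analysis.** We first check that the steps are well defined. No piece of $\tilde x$ contains $v$, so
$$\sum_{P\supseteq w}\tilde x_P\le\frac{\delta(w)}\varepsilon\le\frac{\beta(v)-\beta(w)}\varepsilon.\tag{3}$$
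Thus the denominators in $\phi_2$ are positive. By Lemma 2.2, applied to the minimal nodes that are not low, the rare pieces have load at most $3\eta/\varepsilon\le1/8$.

For step 4, let $i_0=\lfloor\mu_A(v)\rfloor$. The vector $z_w$ of phase $A$ satisfies
$$\sum_{g\ge1}\ \sum_{i\ge i_0+g}z_{w,i}\ \ge\ \mu_A(w)-i_0\ \ge\ \delta(w).$$
For some $g$, the inner sum is at least $2^{-g}\delta(w)$. Since $\kappa_A-i_0=\lceil\beta(v)\rceil$, constraint (1) gives a budget satisfying (2).

The recursive calls of a visit are on disjoint proper subnodes of $v$. So the algorithm runs in polynomial time.

**Lemma 3.3.** *The phases started during $\mathrm{Visit}(v,s)$ and its recursive calls have total value at most $\varepsilon2^sY(v)$.*

*Proof.* Apply the price bound of Lemma 3.2 to both selections, and then apply (3). With $P$ and $Q$ ranging over rare pieces,
$$\sum_{w\in V_2}\frac{Y(w)}{\delta(w)}\le16\sum_P\tilde x_P\,\phi_2(P)\sum_{Q\supseteq P}\tilde x_Q\le\frac{16}\varepsilon\sum_P\tilde x_P\sum_{w\text{ maximal in }P}Y(w).$$
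The quantity $Y(w)$ is a sum over the targets in $w$, and each home lies in rare pieces of mass at most $3\eta/\varepsilon$. The right side is therefore at most $48\eta Y(v)/\varepsilon^2=\varepsilon Y(v)/8$.

Now use induction. Step 3 contributes at most $\varepsilon2^{s-1}Y(v)$. Suppose a phase of value $V$ starts at $w\in V_2$. By (2) and $g\le s+1$, the node $w$ contributes at most
$$V+\varepsilon2^{s+1-g}\big(Y(w)+V\big)\le2^{s+2}\,Y(w)/\delta(w),$$
where we used $\delta(w)<1$ and $\varepsilon\le1/2$. If no phase starts at $w$, it contributes at most $\varepsilon2^{s+1}Y(w)$, which obeys the same bound. So step 4 contributes at most $2^{s+2}\cdot\varepsilon Y(v)/8=\varepsilon2^{s-1}Y(v)$. ∎

Call a node *marked* if it is visited or belongs to $V_1$ in some visit.

**Lemma 3.4.** *A chain of nested marked nodes has at most $D$ members.*

*Proof.* The counter never exceeds $k$, since it increases only when $s+1<g\le k$. Consider a chain of recursive calls from the root. Each call from step 3 lowers $\beta$ by at least $\eta$, so there are at most $k/\eta$ of them. Each new phase lowers $\lceil\beta\rceil$ by at least its $g$, so these values of $g$ sum to at most $k$.

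The final counter equals the number of calls from step 4, minus the number from step 3, minus this sum. Hence there are at most $2k+k/\eta$ calls from step 4. Each visit accounts for at most two marked nodes of the chain. ∎

*Proof of Proposition 3.1.* By Lemma 3.3, all phases together have value at most $(1+\varepsilon)\mathrm{opt}$. A dropped target contributes at least a $1-\varepsilon$ fraction of its penalty to some phase. This proves the cost bound.

From now on, $\beta$ has its final value. Given a node $w$, let $u$ be the smallest marked node containing it, and let $d(u)$ count the marked nodes strictly containing $u$. Define
$$f(w)=\lceil\beta(u)\rceil+D-d(u).$$
By Lemma 3.4, this is a height function that is positive on nodes. Its peaks are exactly the marked nodes.

Let $u$ be marked, so that $u=v$ or $u\in V_1$ in some call $\mathrm{Visit}(v,s)$ with phase $A$. Consider the schedule $x'+x''$ produced for $u$ by Lemma 3.2. If a job's final home is inside $u$, then $A$ accepts its earliest kept target. So its $A$-home is inside $u$, and this schedule serves it within its final window. It remains to prove boundedness.

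Let $w$ be a node inside a piece of $x'+x''$. Then $w$ is low or lies inside a selected piece. In both cases, the smallest marked node $u'$ containing $w$ is strictly inside $u$. Hence all gaps relative to $f(u)$ are positive.

The node $u$ is not low in its visit. Likewise, $w$ is not low in the visit to which $u'$ belongs, since it would then lie in a smaller marked node. Phases started later contain neither node. Thus $\beta(v)<\beta(u)+1$ and $\beta(u')<\beta(w)+1$, which gives
$$\beta(v)-\beta(w)\le f(u)-f(w)+2\le3\big(f(u)-f(w)\big).$$
Inequality (3) remains true when $\beta(w)$ decreases. So for $1\le g<f(u)$, each $(f(u)-g)$-obstacle lies in pieces of $x'$ of mass at most $12g/\varepsilon$. By Lemma 2.2, the pieces of $x'$ with gap at most $g$ have load at most $36g/\varepsilon$.

Finally, $x'$ has total load at most $4\beta(v)/\varepsilon\le4f(u)/\varepsilon$, and $x''$ has load at most $2$. The schedule is therefore $(f(u),36/\varepsilon+2)$-bounded. ∎

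## 4 Rounding Bounded Schedules

We use the rounding theorem of Lenstra, Shmoys and Tardos [13] in the following form. Suppose jobs are fractionally assigned to containers, with sizes that may depend on the container. Then in polynomial time we can find an integral assignment, within the support of the fractional one, in which each container receives at most its fractional total plus the size of one job in its support.

We also use next-fit packing. Jobs of total length $V$, each of length at most $|B|$, can be packed into an interval $B$ with load at most $2V/|B|+1$.

**Lemma 4.1.** *Let $x$ be a $(\kappa,c)$-bounded fractional schedule, where $c\ge1$. Let $Z$ be a finite set of points such that every window $I_j$ is within distance $12|I_j|$ of $Z$, and every piece of $x$ has at most $q$ points of $Z$ in its interior. Then in polynomial time we can find a $(\kappa,O(c\log(q+2)))$-bounded schedule that places every job in its window.*

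*Proof.* Put a piece in class $i$ if its gap lies in $[2^i,2^{i+1})$. Class $i$ has load at most $\Lambda_i=c2^{i+1}$. Let $Z_i$ consist of $Z$, the ends of the root, and the midpoints of the $(\kappa-2^i+1)$-obstacles.

A piece of class $i$ contains no such obstacle, so it has at most $q+2$ points of $Z_i$ in its interior. A *cell* is an interval between consecutive points of $Z_i$. Every interval inside a cell has gap at least $2^i$.

We send the mass of each piece of class $i$ either to a container of class $i$ or to an *end piece*, meaning the first or last piece of the job's window.

*Pieces crossing $Z_i$.* Number the points of $Z_i$ from left to right. Send the piece to the interior point whose number is divisible by the highest power of two. This point is a container in which every job has size one, and it receives mass at most $\Lambda_i$.

Pieces through a fixed time $t$ go to only $O(\log(q+2))$ points. Indeed, on each side of $t$ these points lie within $q+2$ positions, and their powers of two strictly increase with the distance from $t$.

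*Pieces inside a cell $B$.* If $I_j\supseteq B$, send the piece to the container $B$. In this and all other interval containers, job $j$ has size $p_j$. The container $B$ receives total size at most $\Lambda_i|B|$.

Otherwise, assume by symmetry that $I_j\cap B$ is at least as close to the left end of $B$ as to the right end. Measure time from the left end and write $I_j\cap B=[u,\ell)$. Then $\ell$ is the deadline of $j$, and the hypothesis on $Z$ gives $u\le12\ell/13$. There are two cases.

- Suppose $p_j\le\ell/60$. Let $\theta=1.02$ and take the largest integer $e$ with $\theta^{e+1}\le\ell$. Send the piece to the container $[\theta^e,\theta^{e+1})$. This container lies in $I_j$ and has length at least $\ell/60$. The original piece lies in $[0,\ell)$, so the container receives total size at most $60\Lambda_i$ times its length.

- Suppose $p_j>\ell/60$. Send the piece to the end piece $[\ell-p_j,\ell)$. Consider the end pieces that contain a time $t$. If $p_j>t$, the original piece also contains $t$. If $p_j\le t$, the original piece lies in $[0,60t)$ and is longer than $t/60$. Hence this mass has load $O(\Lambda_i)$.

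If an end piece of a job received mass at least $1/3$ over all classes, schedule the job there. Every other job has mass at least $1/3$ in containers. Normalize this mass and round it by [13]. A job assigned to a point takes any piece that it sent there. Jobs assigned to an interval are packed into it by next-fit.

Each time lies in at most three interval containers of a class. So the containers of class $i$ yield pieces of gap at least $2^i$ and load $O(\Lambda_i\log(q+2))$. An end piece that received mass from class $i$ also has gap at least $2^i$. Thus only classes with $2^i\le g$ contribute pieces of gap at most $g$. Summing over these classes proves the lemma. ∎

## 5 Jobs with Short Windows

Suppose all targets are short. We give two algorithms, one for each theorem.

**Lemma 5.1.** *An optimal candidate schedule of load at most $k$ can be found in time $n^{O(kL)}$ times a polynomial in the input length.*

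*Proof.* Attach each job to the largest home of its targets. A job attached to a node $w$, or to an ancestor of $w$, has length greater than $|w|/(12L)$. In a schedule of load at most $k$, only $O(kL)$ pieces of such jobs intersect $w$.

We use dynamic programming. A state consists of $w$ and the pieces intersecting $w$ of jobs attached to its proper ancestors. We enumerate the placements inside $w$ of the jobs attached to $w$, check the load in $w$, pay for their missed targets, and pass the relevant pieces to the children. Each node has $n^{O(kL)}$ states and transitions. ∎

**Lemma 5.2.** *The jobs produced by Proposition 3.1 can be scheduled in their windows with load $O(K\log K)$ in polynomial time.*

**Algorithm.** A call receives a node $v$ and a nonempty set $Z$ of points in its interior. The first call receives the root and its midpoint.

Consider the jobs whose homes lie in $v$ and have a point of $Z$ in their interior. Restrict the fractional schedule of the smallest peak containing $v$ to these jobs. That peak has height $f(v)$. Round this schedule by Lemma 4.1 with $q=|Z|$.

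Then recurse on each maximal node $w\subseteq v$ with no point of $Z$ in its interior. Its set $Z_w$ consists of the midpoint of $w$ and all endpoints, interior to $w$, of the pieces just placed.

**Analysis.** Every job is placed by exactly one call. If a piece just placed intersects $w$, its job's home strictly contains $w$, so its length exceeds $|w|/(6L)$. Hence
$$|Z_w|=O\big(LK\log(|Z|+2)\big).$$
By induction, all the sets have size $O(K^{10})$. So each call produces an $(f(v),C)$-bounded schedule with $C=O(\log K)$.

Fix a time $t$, and let $v_0\supset v_1\supset\cdots\supset v_R$ be the nodes of the calls that contain it. For $r\le R-2$, a piece of call $r$ has no endpoint interior to $v_{r+2}$. If it contains $t$, it therefore contains $v_{r+2}$. By boundedness, there are at most $C(f(v_r)-f(v_{r+2}))$ such pieces.

These bounds sum to at most $2CK$. The last two calls add at most $2CK$. This proves Lemma 5.2. ∎

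## 6 Jobs with Long Windows

Now suppose all targets are long, and apply Proposition 3.1. The *level* of a job is the height of its home. Job $j$ is *cramped* if every dyadic interval of length $8K\hat p_j$ inside $I_j$ has height equal to the level of $j$. Otherwise it is *roomy*. We schedule the two kinds on separate machines.

**Lemma 6.1.** *The cramped jobs can be scheduled in their windows with load $O(K)$ in polynomial time.*

*Proof.* For each peak $u$, of height $b$, restrict its fractional schedule to the cramped jobs of level $b$. Each of their windows contains a $b$-obstacle, and none of their pieces does. So Lemma 4.1 applies with $Z$ the midpoints of the $b$-obstacles and $q=2$. Peaks of equal height are disjoint. We thus obtain tentative pieces $P_j$ that form a $(b,C)$-bounded schedule for each level $b$, where $C=O(1)$.

Let $P_j^+$ be the part of $I_j$ within distance $16K\hat p_j$ of $P_j$. It contains a dyadic interval of length $8K\hat p_j$, so $f(P_j^+)$ is the level of $j$. We *evict* $j$ if a tentative piece of higher level has an endpoint in the interior of $P_j^+$. All other jobs keep their pieces.

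Let $b_1>\cdots>b_R$ be the levels of the kept pieces through a time $t$, and put $b_{R+1}=0$. For $r<R$, such a piece of level $b_r$ contains $P_j^+$ for a job $j$ of level $b_{r+1}$. So for every $r\le R$, there are at most $C(b_r-b_{r+1})$ such pieces of level $b_r$. The kept pieces have load at most $CK$.

It remains to schedule the evicted jobs of each level $b$ with load $O(1)$. Let $Z$ be the set of endpoints of tentative pieces of level above $b$.

We first show that the closed window of a job $j$ of level $b$ contains fewer than $q$ points of $Z$, for some $q=O(K^3)$. Suppose $P_{j'}$ supplies one. The home of $j'$ strictly contains that of $j$, so $|I_{j'}|\ge|I_j|$. Because homes have margins, $I_{j'}$ overlaps the home of $j$ in length at least $|I_j|/2$.

This overlap has height at most $b$. As $j'$ is cramped, the overlap is shorter than $16K\hat p_{j'}$. Hence $p_{j'}>|I_j|/(64K)$. All tentative pieces together have load $O(K^2)$, and the bound on $q$ follows.

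For an evicted job $j$, cut $I_j$ at the points of $Z$ and let $M_j$ be the middle third of the longest part. Then $|M_j|\ge|I_j|/(3q)\ge p_j$. Spread $j$ equally over $\min\{n,\lfloor|M_j|/p_j\rfloor\}$ disjoint pieces in $M_j$.

Fix $t$ and let $\Delta$ be its distance from $Z$. The longest part has an endpoint in $Z$, so $t\in M_j$ implies
$$|M_j|\le\Delta\le2|M_j|,\qquad\hat p_j\le6q\Delta/L.$$
The windows of the jobs with $t\in M_j$ all contain $t$, so together they contain at most $2q$ points of $Z$. Each such job was evicted by one of these points.

For a fixed point and a fixed value $\hat p$, the evicted tentative pieces lie within $O(K\hat p)$ of the point and have load $O(K)$. Their total length is $O(K^2\hat p)$. Summing over points and powers of two, the jobs with $t\in M_j$ have total length $O(q^2K^2\Delta/L)=O(\Delta)$.

The fractional load at $t$ is therefore at most $1+\sum_j4p_j/\Delta=O(1)$. Every evicted window contains a point of $Z$, and no new piece does. Lemma 4.1, with the zero height function and $\kappa=1$, rounds this schedule to load $O(1)$. ∎

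**Bins for roomy jobs.** For each *layer* $b=1,\dots,f(\mathrm{root})$, we define two kinds of bins. Bins of different layers are regarded as distinct.

A *bridge* is the smallest interval containing two consecutive $b$-obstacles. Job $j$ *can use* a bridge $B$ if
$$|I_j\cap B|\ge p_j\ge|B|/64.$$

A *block* is a maximal dyadic interval of height less than $b$. We cut each block $[\xi,\xi+\gamma)$ into *strips*: the intervals $[\xi+2^{-i-1}\gamma,\ \xi+2^{-i}\gamma)$ for $i\ge1$, and their mirror images. This is the usual Whitney decomposition. Job $j$ *can use* a strip $N$ if
$$|I_j\cap N|\ge\max\{p_j,|N|/64\}.$$

Every strip is dyadic and has two neighbors in its block, whose lengths are within a factor of two of its own. If a dyadic interval lies in a block, its second quarter lies in a single strip. Each time lies in at most three bins of a layer, and only polynomially many bins are usable.

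**Lemma 6.2.** *Let $N$ be a strip with $|I_j\cap N|\ge p_j$. If the home of $j$ is not inside $N$, then $j$ can use $N$ or a neighbor of $N$.*

*Proof.* The home strictly contains $N$, so $|I_j|>|N|/6$. If $j$ cannot use $N$, then $p_j\le|I_j\cap N|<|N|/64$. The window then extends more than $|N|/8$ past one end of $N$, and $j$ can use the neighbor on that side. ∎

The *bins of a peak $v$* are the bins inside $v$ of layers at most $f(v)$.

**Lemma 6.3.** *There is a constant $\Gamma$ with the following property. For every peak $v$, the roomy jobs with homes inside $v$ can be fractionally assigned to bins of $v$ that they can use, so that each bin $B$ receives total length at most $\Gamma|B|$.*

*Proof.* We use induction on peaks. Let $\kappa=f(v)$, and let $x$ be the $(\kappa,c)$-bounded schedule of $v$, where $c=O(1)$.

Suppose the assignment does not exist. By the max-flow min-cut theorem, some set $S$ of these jobs satisfies
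$$\sum_{j\in S}p_j>\Gamma\sum_{B\in\mathcal W}|B|,\tag{4}$$
where $\mathcal W$ is the set of bins of $v$ that some job in $S$ can use. Choose $S$ minimal. Then $S$ is connected under the relation of sharing a usable bin. It also contains a job of level $\kappa$, since jobs of lower level lie in disjoint smaller peaks and can be assigned by induction.

*Claim.* If $j\in S$ and $N$ is a strip of $v$ with $|I_j\cap N|\ge p_j$, then $N$ or a neighbor of $N$ belongs to $\mathcal W$.

By Lemma 6.2, we may assume that the home of $j$ is inside $N$. A home of height $\kappa$ is not inside $N$. By connectivity, there are jobs $j',j''\in S$ sharing a usable bin $B$, where the home of $j'$ is inside $N$ and the home of $j''$ is not.

If $B\subseteq N$, apply Lemma 6.2 to $j''$. Otherwise $B$ is not a bridge, because a bridge usable by $j'$ has length at most $64p_{j'}$ and so lies in its home. Hence $B$ is a strip containing $N$. Then $|I_{j'}\cap N|=|I_{j'}|\ge|N|/64$, so $j'$ can use $N$. This proves the claim.

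We now bound the left side of (4). It equals the total *volume*, meaning mass times length, of the pieces of $x$ that belong to jobs in $S$.

For such a piece $P$, of job $j$, let $Q^-$ and $Q^+$ be the nearest dyadic intervals of length $4\hat p_j$ lying entirely to its left and right. Let $H$ be the smallest interval containing both. Then $|H|\le17\hat p_j$, and $H$ lies in the home of $j$. Call $P$ *ordinary* if $H\subseteq I_{j^*}$ for some $j^*\in S$ with $\hat p_{j^*}=\hat p_j$. Otherwise call it *exceptional*.

*Ordinary pieces.* Spread the mass of a piece of gap $g$ equally over the layers $\kappa+1-i$, for integers $g/2<i\le g$. The piece contains no obstacle of these layers. Layer $\kappa+1-i$ receives only pieces of gap less than $2i$, and at most a $2/i$ fraction of each. By boundedness, every layer has load at most $4c$.

Consider an ordinary piece $P$ with mass in layer $b$. There are two cases.

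- Both $Q^-$ and $Q^+$ contain $b$-obstacles. Take the last $b$-obstacle that starts before $P$, and the next one. The latter is not contained in $P$, so it ends after $P$. Their bridge $B$ satisfies $P\subseteq B\subseteq H$. Hence $j$ can use $B$, and $B\in\mathcal W$.

- One of $Q^-$ and $Q^+$ lies in a block of layer $b$. Its second quarter has length $\hat p_j$ and lies in $I_{j^*}\cap N$ for a strip $N$. By the claim, some $B\in\mathcal W$ is $N$ or a neighbor of $N$. All of $P$ is within distance $18|N|\le36|B|$ of $B$.

In both cases, $P$ lies in the concentric $73$-fold enlargement of a bin $B\in\mathcal W$ of layer $b$. So ordinary pieces have total volume at most $4c\cdot73\sum_{B\in\mathcal W}|B|$.

*Exceptional pieces.* Fix a power of two $\hat p$. Among the windows of jobs in $S$ with $\hat p_j=\hat p$, choose a minimal subfamily $\mathcal F$ with the same union. Each time lies in at most two of its windows.

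An exceptional piece with this $\hat p$ intersects a window in $\mathcal F$ that does not contain $H$. So it lies within distance $17\hat p$ of an end of that window. Since $x$ has load at most $cK$, these pieces have volume at most $68cK\hat p\,|\mathcal F|$.

Consider $I_j\in\mathcal F$, and let $b$ be the level of $j$. As $j$ is roomy, $I_j$ contains a dyadic interval of length $8K\hat p$ inside a block of layer $b$. This block is strictly inside the home of $j$. The second quarter of the interval lies in a strip of length at least $2K\hat p$. By Lemma 6.2, $j$ can use a strip $B\in\mathcal W$ with $|B|\ge K\hat p$. Charge $I_j$ to $B$.

Each window charged to $B$ covers at least $1/64$ of it, so at most $128$ windows of $\mathcal F$ are charged to $B$. Summing over the powers of two $\hat p\le|B|/K$, the volume charged to $B$ is $O(c|B|)$.

Both kinds of pieces together have volume $O(c)\sum_{B\in\mathcal W}|B|$. This contradicts (4) for a sufficiently large constant $\Gamma$. ∎

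**Lemma 6.4.** *The roomy jobs can be scheduled in their windows with load $O(K)$ in polynomial time.*

*Proof.* Compute the assignment of Lemma 6.3 for the root and round it by [13]. Each bin $B$ receives total length at most $(\Gamma+1)|B|$.

Only $O(1)$ of its jobs are longer than $|B|/128$, and we place each of them anywhere in $I_j\cap B$. This covers all jobs assigned to bridges. Cut each strip into $128$ equal parts. The window of every remaining job contains a whole part, so next-fit packs these jobs into parts with load $O(1)$.

Each time lies in at most $3K$ bins, so the total load is $O(K)$. ∎

**Proof of Theorems 1.1 and 1.2.** The case $m\ge\log n$ was settled in Section 2. Otherwise, split the targets into the four sets described there.

For a set of long targets, Proposition 3.1 and Lemmas 6.1 and 6.4 give load $O(m)$ in polynomial time. For a set of short targets, Lemma 5.1 gives load $O(m)$ within the time bound of Theorem 1.1, since $kL=O(\log^9n)$. Alternatively, Proposition 3.1 and Lemma 5.2 give load $O(m\log(2+m))$ in polynomial time.

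Either way, the combined schedule costs at most $\frac{1+\varepsilon}{1-\varepsilon}\mathrm{OPT}_m$. Rescaling $\varepsilon$ proves both theorems. ∎

## References

[1] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.

[2] N. Bansal, H.-L. Chan, R. Khandekar, K. Pruhs, B. Schieber, and C. Stein. Non-preemptive min-sum scheduling with resource augmentation. In *FOCS*, 2007.

[3] N. Bansal, T. Kimbrel, and K. Pruhs. Speed scaling to manage energy and temperature. *J. ACM*, 54(1), 2007.

[4] A. Bar-Noy, S. Guha, J. Naor, and B. Schieber. Approximating the throughput of multiple machines in real-time scheduling. *SIAM J. Comput.*, 31(2):331–352, 2001.

[5] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.

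[6] J. Chuzhoy and P. Codenotti. Resource minimization job scheduling. In *APPROX-RANDOM*, pages 70–83, 2009. Erratum, 2013.

[7] J. Chuzhoy, S. Guha, S. Khanna, and J. Naor. Machine minimization for scheduling jobs with interval constraints. In *FOCS*, pages 81–90, 2004.

[8] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. In *STOC*, pages 28–34, 2004.

[9] N. R. Devanur, K. Makarychev, D. Panigrahi, and G. Yaroslavtsev. Online algorithms for machine minimization. arXiv preprint, 2014.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[11] S. Im, S. Li, B. Moseley, and E. Torng. A dynamic programming framework for non-preemptive scheduling problems on multiple machines. In *SODA*, 2015.

[12] H. Kellerer, T. Tautenhahn, and G. J. Woeginger. Approximability and nonapproximability results for minimizing total flow time on a single machine. *SIAM J. Comput.*, 28(4), 1999.

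[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.

[14] M. Mohammadi and M. R. Salavatipour. Approximation algorithms for machine minimization. In *ESA*, 2026.

[15] C. A. Phillips, C. Stein, E. Torng, and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica*, 32(2):163–200, 2002.

[16] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2):130–143, 1988.

[17] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

[18] S. Yaw. A cube-root approximation bound for nonpreemptive machine minimization. arXiv:2612.14259, 2026.
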